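# Nearly optimal oracle complexity for cutting surface methods with self-dual conic cuts

Claude

*Autonomous unpublished manuscript*

We study how many calls to a conic separation oracle are needed to find a point of a convex set in dimension $m$ that lies in a ball of radius $R$ and contains a ball of radius $\varepsilon$. The analytic center method of Basescu and Mitchell has a bound that grows like $1/\varepsilon^2$. We keep their oracle and their outer approximations, but query the centroid of a log-concave measure. If the cuts returned use $p$-dimensional self-scaled cones and injective operators with singular values in $[\Lambda,1]$, the number of calls is
$$O\Big(\big(m-p+\min\{p,\sqrt{p\ln 2p}/\Lambda\}\big)\ln(2mR/\varepsilon)\Big).$$
With a higher power of $\ln 2p$, the bound holds for all self-dual cones, homogeneous or not. For the initial set $[-1,1]^m$ and $\varepsilon\le(10m)^{-3}$, we prove a worst-case lower bound for deterministic algorithms that matches the displayed bound to within $O(\sqrt{\ln 2p})$. The results count oracle calls and cuts, not arithmetic operations.

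Key words: cutting surface, conic programming, feasibility problem, oracle complexity, Wills functional

MSC Subject Classification: Primary: 90C25, 90C60; Secondary: 90C22, 52A20

---

## 1. Introduction

The subject of this paper is the following problem:

"Find a point of a convex set $\Gamma$ in the Euclidean space $Y=\mathbb R^m$, knowing that $\Gamma$ lies in the ball $B(0,R)$ and contains a ball of radius $\varepsilon$."

The set is accessible through an oracle. Given a point $\hat y$, the oracle either accepts it or returns a *central conic cut*. This consists of a cone $K$ in a Euclidean space $X$ and a linear operator $A:X\to Y$ of norm one such that
$$\Gamma\subseteq\{y: A^*(\hat y-y)\in K\}. \tag{1}$$

Basescu and Mitchell [2] treat self-scaled cones and injective operators, and count an answer as $\dim X$ cuts. Over the answers in a run, let $p$ and $P$ be the least and greatest values of $\dim X$. Let $\Theta$ be the greatest barrier parameter and $\Lambda$ the least singular value of the operators. For $R$ of order $\sqrt m$, their Theorem 12.2 bounds the number of cuts by
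$$O^*\Big(\frac{m^2P^3\Theta^3}{\varepsilon^2\Lambda^2}\Big). \tag{2}$$

This bound gets worse as the answers become more informative. One can do better by keeping a single linear consequence of each answer and running an optimal cutting plane method, which takes $O(m\ln(2R/\varepsilon))$ calls. We ask how much more can be gained from the whole cone.

Under the assumptions of [2], our algorithm stops after
$$O\Big(\min\Big\{m,\ m-p+\frac{\sqrt{P+r\ln r}}{\Lambda}\Big\}\ \ln\frac{2mR}{\varepsilon}\Big) \tag{3}$$
calls, where $r\le\min\{P,\Theta\}$ is the greatest rank of the cones. The number of cuts is at most $P$ times (3). The coefficient of the logarithm is $o(m)$ whenever $m-p$ and $\sqrt{P\ln 2P}/\Lambda$ are $o(m)$.

The algorithm does not need to know $p$, $P$, $r$ or $\Lambda$. Its analysis also covers deep cuts and operators that are not injective, both of which are left open in [2]. Self-scaledness is not needed either. If $\sqrt{P+r\ln r}$ is replaced by $\sqrt P\,(\ln 2P)^{O(1)}$, then (3) holds for all closed convex cones that are contained in their duals.

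Conversely, let the initial set be $[-1,1]^m$ and let $\varepsilon\le(10m)^{-3}$. Using cuts with $K=\mathbb R^p_+$, an oracle can force every deterministic algorithm to make
$$\Omega\Big(\min\Big\{m,\ m-p+\frac{\sqrt p}{\Lambda}\Big\}\ \ln\frac1\varepsilon\Big) \tag{4}$$
calls. So, in the worst case over either class of cones, the dependence on $m$, $p$, $\Lambda$ and $\varepsilon$ is determined up to logarithmic factors in $p$.

The improvement requires a change of center. We do not claim (3) for the analytic centers of [2], and our centers cost more to compute.

*Section 2* reviews earlier work. *Section 3* introduces the potential, and *Section 4* estimates the one parameter of a cone that the analysis needs. The assumptions and the algorithm are in *Sections 5* and *6*. We study the change in the potential in *Section 7*, prove (3) in *Section 8*, and prove (4) in *Section 9*.

## 2. Previous Work

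Goffin, Luo and Ye [8] obtained the bound $O^*(m^2/\varepsilon^2)$ for the analytic center method with single linear cuts. Ye [22] extended the analysis to multiple cuts, Oskoorouchi and Goffin [19] to semidefinite cuts, and Basescu and Mitchell [2] to self-scaled cones. Mitchell and Basescu [17] removed the dependence on a condition number by modifying the cuts.

For linear cuts, Vaidya's method [20] and the center of gravity method, implemented by sampling in [3], take $O(m\ln(2mR/\varepsilon))$ calls. Obozov and Gasnikov [18] give the optimal order $1+m\ln(1+R^2/(m\varepsilon^2))$ in all dimensions. At high accuracy, therefore, the factor $m$ is unavoidable with one linear cut per call.

One special case of the conic problem follows from classical results. Suppose that $p=m$ and that $K$ is self-scaled with rank $r$ and identity $e$. Then (1) implies $\langle Ae,\hat y-y\rangle\ge\Lambda\|\hat y-y\|$ on $\Gamma$, and $\|Ae\|\le\sqrt r$. The subgradient method with geometric steps [7] then takes $O(r\Lambda^{-2}\ln(2R/\varepsilon))$ calls. This beats (3) when $r$ is small compared with $\Lambda\sqrt m$. It gives no gain over $m$ for a product of many small cones, and it does not apply when $p<m$.

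Our potential is related to the volumes of parallel bodies used in contextual search by Liu, Paes Leme and Schneider [12]. Gollapudi et al. [9] query the centroids of such bodies. Bubeck et al. [5] control the movement of the Steiner point by mean width, and Martínez-Rubio and Guzmán [15] apply this to optimization over the $\ell_1$ ball. We owe to these works the ideas of smoothing the localization set at a variable scale and of measuring progress by a width.

## 3. Preliminaries on the Wills functional

For a nonempty compact convex set $D\subset Y$, let $\pi(x)$ be the point of $D$ nearest to $x$. Put
$$V_D(x)=\tfrac12\operatorname{dist}(x,D)^2,\qquad g(x)=\nabla V_D(x)=x-\pi(x),$$
$$W(D)=(2\pi)^{-m/2}\int_Y e^{-V_D(x)}\,dx .$$
The function $V_D$ is convex and $g$ is 1-Lipschitz. Up to a dilation, $W$ is the Wills functional in Hadwiger's form [11]. It is monotone under inclusion and equals one on a point.

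Let $\mu_D$ be the probability measure with density proportional to $e^{-V_D}$. We regard $\pi$ and $g$ as random vectors under $\mu_D$. We use twice Prékopa's theorem that marginals of log-concave functions are log-concave.

**Definition 3.1** *A random vector $\zeta$ is* subgaussian *if $\mathbb E e^{\langle u,\zeta\rangle}\le e^{\|u\|^2/2}$ for all $u$.*

Such a vector has mean zero. For unit $u$ and $t\ge0$, it satisfies $\mathbb E\langle u,\zeta\rangle^2\le1$ and $\Pr(\langle u,\zeta\rangle\ge t)\le e^{-t^2/2}$. The next lemma is a known property of densities with Lipschitz logarithmic gradient.

**Lemma 3.1** *The vector $g$ is subgaussian.*

PROOF. We have $V_D(x-u)\le V_D(x)-\langle u,g(x)\rangle+\|u\|^2/2$. Hence $e^{\langle u,g(x)\rangle-V_D(x)}\le e^{\|u\|^2/2}e^{-V_D(x-u)}$. Integrate over $x$. □

The next proof uses two known facts: the log-concavity of $W$ (see [1]) and a formula for its logarithmic derivative (see [13]). We derive both.

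**Lemma 3.2** *Let $\Pi$ be an orthogonal projector of rank $k$, with $0\le k\le m$, and let $z\in Y$. Then*
$$\ln W(2D)-\ln W(D)\le m-k+\mathbb E\langle\Pi g,\pi-z\rangle .$$

PROOF. The function $\operatorname{dist}(x,tD)=t\operatorname{dist}(x/t,D)$ is nonnegative and jointly convex in $x$ and $t>0$, and so is its square. By Prékopa's theorem, $\phi(t)=\ln W(tD)$ is concave. A change of variables gives
$$W(tD)=(2\pi)^{-m/2}\,t^m\int e^{-t^2V_D(x)}dx .$$
Therefore
$$\phi(2)-\phi(1)\le\phi'(1)=m-\mathbb E\|g\|^2\le m-\mathbb E\|\Pi g\|^2 .$$
Integration by parts gives $\mathbb E\langle\Pi g,x-z\rangle=k$. Since $x=\pi+g$, it follows that $\mathbb E\|\Pi g\|^2=k-\mathbb E\langle\Pi g,\pi-z\rangle$. □

**Lemma 3.3**

*(a) If $D\subseteq B(0,1/m)$, then $\ln W(D)<2$.*

*(b) If $D$ contains a ball of radius $10m$, then $\int e^{-V_D}\le1.3\operatorname{vol}D$.*

PROOF. (a) Here $V_D(x)\ge\|x\|^2/2-\|x\|/m$. For a standard Gaussian vector $G$, convexity of the exponential gives
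$$W(D)\le\mathbb Ee^{\frac1m\sum_j|G_j|}\le\mathbb Ee^{|G_1|}\le2e^{1/2}<e^2.$$

(b) The set $D+B(0,t)$ lies in a translate of $(1+\frac t{10m})D$. Thus
$$\int e^{-V_D}=\int_0^\infty\operatorname{vol}(D+B(0,t))\,te^{-t^2/2}dt\le\operatorname{vol}D\int_0^\infty te^{t/10-t^2/2}dt.$$
Integrating by parts, the last integral is at most $1+\frac1{10}\sqrt{2\pi}\,e^{1/200}<1.3$. □

**Definition 3.2** *A point $z$ is a* center *of $D$ if every closed half-space containing $z$ has $\mu_D$-measure at least $1/3$.*

For a log-concave measure, every half-space containing the centroid has measure at least $1/e$ [14]. So the centroid of $\mu_D$ is a center. It lies in $D$, because $\mathbb Ex=\mathbb E\pi$.

## 4. On the width of a cone

Let $K\subset X$ be a closed convex pointed cone with dual $K^*$. For $a\in\operatorname{int}K^*$, put
$$Z_a(\zeta)=\max\{\langle\zeta,s\rangle: s\in K,\ \langle a,s\rangle\le1\}.$$
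Then $\langle\zeta,s\rangle\le Z_a(\zeta)\langle a,s\rangle$ for all $s\in K$.

**Definition 4.1** *The* width *of $K$ is*
$$\omega(K)=\inf_{a\in\operatorname{int}K^*}\ \sup_{\zeta\text{ subgaussian}}\|a\|\,\big(\mathbb EZ_a(\zeta)^2\big)^{1/2}.$$

The width is monotone under inclusion of cones.

As in [2], a self-scaled cone is taken with an inner product for which it is self-dual. It is then a symmetric cone, and we use the following facts from [6]:

- It is an orthogonal product of irreducible symmetric cones.
- Each factor is isometric to the cone of squares of a simple Euclidean Jordan algebra with the trace inner product.
- A factor of rank at least four consists of the positive semidefinite Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$.

The rank is at most the dimension, and at most the parameter of any self-concordant barrier for the cone [10].

**Theorem 4.1** *If $K$ is self-scaled, of dimension $p$ and rank $r$, then $\omega(K)\le8\sqrt{p+r\ln r}$.*

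PROOF. Let the factor $K_j$ have dimension $d_j$, rank $r_j$ and identity $e_j$. Write $|x|$ for the largest absolute value of an eigenvalue of $x$. Then $\|e_j\|^2=r_j$ and $|x|\le\|x\|$, and $\langle x,s\rangle\le|x|\langle e_j,s\rangle$ for $s\in K_j$.

We claim that there is a set $\mathcal N_j$ of at most $2e^{6d_j/r_j}$ unit vectors such that
$$|x|\le2\max_{w\in\mathcal N_j}\langle w,x\rangle$$
for all $x$ in the $j$th algebra. If $r_j\le3$, take a $\frac12$-net of the unit sphere with at most $5^{d_j}$ points. If $r_j\ge4$, let $\beta\in\{1,2,4\}$ be the real dimension of the scalars. Take the matrices $\pm vv^*$, with $v$ in a $\frac14$-net of the unit sphere of $\mathbb R^{\beta r_j}$. At most $2\cdot9^{\beta r_j}$ matrices are needed. The claim follows because $d_j/r_j\ge\beta(r_j-1)/2\ge3\beta r_j/8$ and $9^{8/3}<e^6$.

Put $\alpha_j=(d_j/r_j+\ln r)^{1/2}$ and $a=\bigoplus_j\alpha_je_j$. Then $\|a\|^2=p+r\ln r$ and $Z_a(\zeta)\le\max_j|\zeta_j|/\alpha_j$. There are at most $r$ factors, and $d_j\ge r_j$. So for subgaussian $\zeta$ and $t\ge\sqrt{12}$,
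$$\Pr(Z_a>2t)\le\sum_j2e^{6d_j/r_j-t^2\alpha_j^2/2}\le2e^{6-t^2/2}.$$
Hence $\mathbb E(Z_a/2)^2\le12+\int_{12}^\infty2e^{6-s/2}ds=16$. □

General self-dual cones have no such classification. In its place we use the following results, which are needed only for Theorem 4.2. Here $h_M$ is the support function of $M$, $\|\cdot\|_M$ is its gauge, $G$ is standard Gaussian, and $C_1$, $C_2$, $\gamma$ are absolute constants.

- Let $M\subset\mathbb R^n$ be a convex body, not necessarily symmetric, whose uniform distribution has mean zero and identity covariance. With $\ell=C_1\ln^\gamma(2n)$,
$$\mathbb E\|G\|_M\le\ell,\qquad\mathbb Eh_M(G)\le n\ell. \tag{5}$$
The first estimate is due to Bizeul and Klartag [4], and the second to E. Milman [16].
- If $M$ is a convex body containing the origin and $\zeta$ is subgaussian, then
$$(\mathbb Eh_M(\zeta)^2)^{1/2}\le C_2\,\mathbb Eh_M(G). \tag{6}$$
This is the second-moment form of Talagrand's comparison inequality [21, Section 8.6].

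**Theorem 4.2** *If $K\subset\mathbb R^p$ is a closed convex cone with $K\subseteq K^*$, then $\omega(K)=O(\sqrt p\,\ln^\gamma(2p))$.*

PROOF. By Zorn's lemma, $K$ lies in a maximal set whose elements have pairwise nonnegative inner products. Such a set equals its dual. So we may assume that $K=K^*$. The case $p=1$ is covered by Theorem 4.1, so let $n=p-1\ge1$.

The function $\varphi(a)=\int_Ke^{-\langle a,s\rangle}ds$ is smooth on $\operatorname{int}K$ and tends to infinity at the boundary [6, Chapter I]. Let $a$ minimize it among the unit vectors of $\operatorname{int}K$. Then $\int_Kse^{-\langle a,s\rangle}ds$ is parallel to $a$. This integral is also a positive multiple of the centroid of the base $\{s\in K:\langle a,s\rangle=1\}$. Hence the base is $a+C$, where $C\subset a^\perp$ is a convex body with centroid zero.

By self-duality, a point $x\in a^\perp$ lies in $C$ exactly when $1+\langle x,x'\rangle\ge0$ for all $x'\in C$. Thus $\|x\|_C=h_C(-x)$. Let $\Sigma$ be the covariance of $C$. Applying (5) to $\Sigma^{-1/2}C$ and using the symmetry of $G$, we get
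$$\mathbb Eh_C(\Sigma^{1/2}G)\le\ell,\qquad\mathbb Eh_C(\Sigma^{-1/2}G)\le n\ell .$$

For an independent copy $G'$ of $G$, the vector $\sqrt n\,\Sigma^{1/2}G+n^{-1/2}\Sigma^{-1/2}G'$ has covariance $n\Sigma+(n\Sigma)^{-1}\succeq I$. It is therefore distributed as a standard Gaussian plus an independent centered vector. Jensen's inequality and the subadditivity of $h_C$ give $\mathbb Eh_C(G)\le2\sqrt n\,\ell$.

Finally, $Z_a(\zeta)\le|\langle a,\zeta\rangle|+h_C(\zeta)$. By (6), $\omega(K)\le1+2C_2\sqrt n\,\ell$. □

## 5. Assumptions and Notations

We are given a compact convex set $\Omega_0$ with $\Gamma\subseteq\Omega_0\subseteq B(0,R)$, and $\Gamma$ contains a ball of radius $\varepsilon$. The initial box of [2] qualifies, by Lemma 12.2 of that paper.

If the $i$th query $y_i$ is rejected, the oracle returns a closed convex pointed cone $K_i\subset X_i$ and an operator $A_i:X_i\to Y$ satisfying (1). The operator need not be injective. Its nonzero singular values are $1=\lambda_1(A_i)\ge\lambda_2(A_i)\ge\cdots$.

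The next outer approximation $\Omega_i$ is any closed convex set with
$$\Gamma\subseteq\Omega_i\subseteq\Omega_{i-1}\cap\{y:A_i^*(y_i-y)\in K_i\}. \tag{7}$$
Equality on the right gives the sets of [2]. Strict inclusion allows deep cuts.

We measure the $i$th answer by
$$\nu_i=\min\Big\{m,\ \min_{1\le k\le\operatorname{rank}A_i}\Big(m-k+\frac{20\,\omega(K_i)}{\lambda_k(A_i)}\Big)\Big\}. \tag{8}$$
This number appears only in the analysis.

## 6. The Algorithm

The algorithm views $\Omega_i$ at a magnification $\tau_i$, starting from $\tau_0=1/(mR)$. Iteration $i=1,2,\dots$ has three steps.

1. Find a center $z$ of $\tau_{i-1}\Omega_{i-1}$ and query $y_i=z/\tau_{i-1}$. Stop if it is accepted.
2. Form $\Omega_i$ as in (7), and consider the ratio
$$\eta_i=W(\tau_{i-1}\Omega_i)/W(\tau_{i-1}\Omega_{i-1}).$$
3. If $\eta_i<11/12$, set $\tau_i=\tau_{i-1}$. If $\eta_i>23/24$, set $\tau_i=2\tau_{i-1}$. Between these values either choice is allowed.

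With exact centroids and a fixed rule in Step 3, the algorithm is deterministic. The tolerances in Definition 3.2 and Step 3 also permit the use of log-concave sampling [3, 14]. The centroid and $\eta_i$ are both expectations under the current measure, and evaluating its unnormalized density requires a projection onto the current set. None of this work calls the oracle.

The potential is $\Phi_i=\ln W(\tau_i\Omega_i)\ge0$. It falls by a constant whenever the magnification is kept. We will show that a doubling raises it by at most $\nu_i$, and that there are only logarithmically many doublings.

## 7. Potentials

Fix an iteration $i$ in which the magnification is doubled. Write $D=\tau_{i-1}\Omega_{i-1}$, $D'=\tau_{i-1}\Omega_i$, $A=A_i$ and $K=K_i$. Then $z$ is a center of $D$, and
$$D'\subseteq D\cap\{x:A^*(z-x)\in K\},\qquad W(D')\ge\tfrac{11}{12}W(D). \tag{9}$$
In this section, $\pi$, $g$ and all probabilities refer to $D'$ and $\mu_{D'}$.

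The first lemma says that a typical projection $\pi$ is close to the boundary of any given valid half-space through $z$.

**Lemma 7.1** *If $\langle u,y-z\rangle\ge0$ for all $y\in D'$, then $(\mathbb E\langle u,\pi-z\rangle^2)^{1/2}\le20\|u\|$.*

PROOF. We may take $\|u\|=1$. Put
$$T=\langle u,\pi-z\rangle\ge0,\qquad\xi=\langle u,x-z\rangle=T+\langle u,g\rangle,\qquad S(t)=\Pr(\xi>t).$$
Let $H$ be the half-space $\{\xi\le0\}$. Since $e^{-V_{D'}}\le e^{-V_D}$, (9) gives
$$\mu_{D'}(H)\ge\frac{\int_He^{-V_D}-\int_Y(e^{-V_D}-e^{-V_{D'}})}{\int_Ye^{-V_D}}\ge\frac13-\frac1{12}=\frac14 .$$
So $S(0)\le3/4$. On the other hand $\xi\ge\langle u,g\rangle$, so Lemma 3.1 gives $S(-2)\ge1-e^{-2}$.

The function $S$ is log-concave by Prékopa's theorem, and $\frac12\ln\frac{1-e^{-2}}{3/4}>\frac1{15}$. Hence $S(t)\le\frac34e^{-t/15}$ for $t\ge0$, and
$$\mathbb E\xi_+^2=\int_0^\infty2tS(t)\,dt\le337.5<19^2 .$$
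The lemma follows from $0\le T\le\xi_++|\langle u,g\rangle|$ and $\mathbb E\langle u,g\rangle^2\le1$. □

**Theorem 7.1** *Under (9), $\ln W(2D')\le\ln W(D')+\nu_i$.*

PROOF. Lemma 3.2 with $k=0$ bounds the increase by $m$.

Now let $1\le k\le\operatorname{rank}A$, and let $\Pi$ project onto the span of the first $k$ left singular vectors of $A$. The singular value decomposition gives an operator $B:Y\to X_i$ with $AB=\Pi$ and $\|B\|=1/\lambda_k$. By Lemma 3.1, the vector $\zeta=-\lambda_kBg$ is subgaussian.

By (9), the vector $s=A^*(z-\pi)$ lies in $K$. So for every $a\in\operatorname{int}K^*$,
$$\langle\Pi g,\pi-z\rangle=\frac{\langle\zeta,s\rangle}{\lambda_k}\le\frac{Z_a(\zeta)\,\langle a,s\rangle}{\lambda_k}=\frac{Z_a(\zeta)\,\langle-Aa,\pi-z\rangle}{\lambda_k}.$$
Lemma 7.1 applies to $u=-Aa$, and $\|u\|\le\|a\|$. The Cauchy–Schwarz inequality yields
$$\mathbb E\langle\Pi g,\pi-z\rangle\le\frac{20\|a\|}{\lambda_k}\big(\mathbb EZ_a(\zeta)^2\big)^{1/2}.$$
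Take the infimum over $a$ and apply Lemma 3.2. □

**Lemma 7.2** *Under (9), $\tau_{i-1}\varepsilon<10m$.*

PROOF. Since $K^*$ has interior points and $A\ne0$, some $a\in K^*$ has $Aa\ne0$. So $D'$ lies in a half-space whose boundary passes through $z$. That half-space has $\mu_D$-measure at most $2/3$. As $V_D$ vanishes on $D'$, we get $\operatorname{vol}D'\le\frac23\int e^{-V_D}$.

If $\tau_{i-1}\varepsilon\ge10m$, Lemma 3.3(b) applies to $D'$. It gives $W(D')\le1.3\cdot\frac23W(D)<\frac{11}{12}W(D)$, contradicting (9). □

## 8. Complexity Analysis

**Theorem 8.1** *Let $L=\lceil\log_2(10m^2R/\varepsilon)\rceil$. Under the assumptions of Section 5, the magnification is doubled in a set $\mathcal I$ of at most $L$ iterations. The number $N$ of rejected queries satisfies*
$$N\le48+L+24\sum_{i\in\mathcal I}\nu_i\le48+L\big(1+24\max_i\nu_i\big).$$

PROOF. The $j$th doubling starts from the magnification $2^{j-1}/(mR)$. By Lemma 7.2, $2^{j-1}<10m^2R/\varepsilon$, so $j\le L$.

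For $i\in\mathcal I$, Theorem 7.1 and the monotonicity of $W$ give $\Phi_i\le\Phi_{i-1}+\nu_i$. For $i\notin\mathcal I$, we have $\Phi_i\le\Phi_{i-1}+\ln\frac{23}{24}\le\Phi_{i-1}-\frac1{24}$. Also $\Phi_0<2$ by Lemma 3.3(a). After $N$ rejections, therefore,
$$0\le\Phi_N\le2+\sum_{i\in\mathcal I}\nu_i-\frac{N-L}{24}. \qquad\square$$

**Corollary 8.1** *Suppose that the operators returned are injective with singular values in $[\Lambda,1]$, and that $p\le\dim X_i\le P$.*

*(a) If the cones are self-scaled of rank at most $r$, the number of oracle calls is bounded by (3).*

*(b) If the cones satisfy $K_i\subseteq K_i^*$, the same bound holds with $\sqrt P\ln^\gamma(2P)$ in place of $\sqrt{P+r\ln r}$.*

*In both cases the total number of cuts, $\sum_i\dim X_i$, is at most $P$ times the number of calls. In particular it is $O(mP\ln(2mR/\varepsilon))$, whatever the values of $\Theta$ and $\Lambda$.*

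PROOF. Take $k=\dim X_i$ in (8), and use Theorem 4.1 or Theorem 4.2. □

For example, let each cone be a product of $m/3$ three-dimensional second order cones, with $\Lambda$ bounded below. The coefficient of the logarithm is then $O(\sqrt{m\ln m})$, while the methods of Section 2 give $O(m)$. For a semidefinite cone of order $n$, with $p=m=n(n+1)/2$, the coefficient is $O(\min\{n^2,n/\Lambda\})$ instead of $O(\min\{n^2,n/\Lambda^2\})$.

As in [2], the parameters describe the answers actually returned. Very near a smooth boundary point of $\Gamma$, every valid cut is almost a half-space, so some poor answers may occur. Each such answer adds at most $24m$ to the first bound in Theorem 8.1. The proof also applies unchanged to an oracle that accepts points near $\Gamma$.

## 9. Lower bounds

In this section $\Omega_0=[-1,1]^m$, all cones are orthants, and $e_1,e_2,\dots$ are coordinate vectors. We answer the queries of a fixed deterministic algorithm adaptively, giving a repeated query its earlier answer.

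At the end we exhibit a ball of radius $2\varepsilon$ that satisfies all the cuts, and take $\Gamma$ to be the concentric ball of radius $\varepsilon$. Every query lies on the boundary of its own cut, and hence outside $\Gamma$. Throughout, $\varepsilon\le(10m)^{-3}$.

**Lemma 9.1** *Let $1\le p\le m$. Cuts with $K=\mathbb R^p_+$ and all singular values equal to one can force at least $(m-p+1)\log_4\frac1{16\sqrt p\,\varepsilon}$ rejections.*

PROOF. The center $y^*$ of the ball will have its last $p-1$ coordinates equal to zero. For each other coordinate we keep an interval, initially $[-\frac12,\frac12]$. We visit these coordinates cyclically, one per query.

Suppose that the query is $\hat y$ and that the current coordinate $j$ has an interval of length $\ell$. Keep the end quarter of that interval farther from $\hat y_j$, and let $t$ be its midpoint. Let $\Pi$ project onto the span $U$ of $e_j$ and the last $p-1$ coordinate vectors, and put $w=\Pi(te_j-\hat y)$. Every remaining candidate satisfies
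$$\Pi(y^*-\hat y)=w+\theta e_j,\qquad|\theta|\le\ell/8\le\|w\|/3 .$$

Let $f=(1,\dots,1)/\sqrt p$. If $p\ge2$, choose a unit vector $f'\perp f$ whose entries have absolute value at most $\sqrt{2/p}$. If $p=1$, let $f'=0$. Choose an isometry $Q:U\to\mathbb R^p$ with $Qw=\|w\|f$ and $Qe_j\in\operatorname{span}\{f,f'\}$, and return $A^*=-Q\Pi$.

The entries of $Qe_j$ have absolute value at most $\sqrt{3/p}$. So every entry of $A^*(\hat y-y^*)$ is at least
$$\frac{\|w\|}{\sqrt p}\Big(1-\frac{\sqrt3}3\Big)\ge\frac{\ell}{8\sqrt p}.$$
The cut therefore contains $B(y^*,2\varepsilon)$ as long as $\ell\ge16\sqrt p\,\varepsilon$. Each sweep through the $m-p+1$ coordinates divides $\ell$ by four. □

The second construction builds the target from a sequence of small positive coordinate increments. Their positions are spread out so that no earlier cut is violated.

**Lemma 9.2** *Let $p\le m$ and $p^{-1/2}\le\Lambda\le1$, and suppose that $\kappa:=\sqrt p/(60\Lambda)\ge2$. Cuts with $K=\mathbb R^p_+$ and singular values in $[\Lambda,1]$ can force $N=\lfloor\kappa\log_4\frac1{2p^{3/2}\varepsilon}\rfloor$ rejections.*

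PROOF. The cuts will involve only the first $p$ coordinates, so assume $m=p$. Put
$$\rho=1-\frac1\kappa,\qquad\sigma_i=\frac{\rho^i}{2\kappa},\qquad\alpha_i=\frac{\sigma_i}{6\Lambda},\qquad b=\sqrt{2/p}.$$
At query $i$ we choose an index $J_i$. The ball will be the one inscribed in the cube
$$\mathcal C=\sum_{l=1}^N\sigma_le_{J_l}+[0,4\varepsilon]^p\subset\Omega_0 .$$
Since $\rho^N\ge4^{-N/\kappa}$ and $\kappa\le p/60$, we have $4\varepsilon\sqrt p\le\alpha_i/2$ for all $i\le N$.

*The choices at query $i$.* Let $z_i=\sum_{l<i}\sigma_le_{J_l}$ and $q=y_i-z_i$. Write $q=q_+-q_-$ for its positive and negative parts. Let $S_i$ index the $\lceil p/2\rceil$ smallest entries of $q$. We pick $J=J_i\in S_i$ by a rule given below. At least $p/2$ entries of $q$ are no smaller than $q_J$, so
$$q_J\le b\|q_+\|. \tag{10}$$

Call the query *far* if $\|q_+\|\ge2\alpha_i$, and *near* otherwise. For a far query let $q'=q_+$. For a near query let $q'$ be $q_+$ with entry $J$ replaced by zero. Put $v_i=q'/\|q'\|$, or $v_i=0$ if $q'=0$. In both cases $v_i\ge0$, and its entry $v_i(J_i)$ is at most $b$.

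*The rule for the indices.* For $i<l$, let $\bar v_{il}$ be the average of the entries of $v_i$ over $S_l$. The average of their squares is at most $b^2$, so $\bar v_{il}\le b$. Define
$$M_{ik}=\sum_{l=i+1}^k\big(v_i(J_l)-\bar v_{il}\big),\qquad\Psi_k=\sum_{i<k}\rho^{k-i}M_{ik}^2 .$$
We choose $J_k\in S_k$ to minimize $\Psi_k$, which does not involve $v_k$. The average of $\Psi_k$ over $J_k\in S_k$ is at most $\rho\Psi_{k-1}+\kappa b^2$. By induction $\Psi_k\le\kappa^2b^2$, and so
$$|M_{ik}|\le\kappa b\,\rho^{-(k-i)/2}.$$

This bound remains true if we set $M_{ik}=M_{iN}$ for $k>N$. Summation by parts gives
$$\sum_{l=i}^N\rho^{l-i}v_i(J_l)\le\kappa b+(1-\rho)\sum_{k\ge i}\rho^{k-i}M_{ik}\le\kappa b+\kappa b\,\frac{1-\rho}{1-\sqrt\rho}\le3\kappa b .$$
Also $3\kappa b\,\sigma_i\le\alpha_i/2$. Hence, for every $y\in\mathcal C$, the vector $x=y-z_i$ satisfies
$$x\ge0,\qquad x_{J_i}\ge\sigma_i,\qquad0\le\beta:=\langle v_i,x\rangle\le\alpha_i/2+4\varepsilon\sqrt p\le\alpha_i. \tag{11}$$

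It remains to give a cut, determined at query $i$, that is valid whenever (11) holds. Write $v=v_i$ and $d=\|q'\|$. Note that $y-y_i=x-q$ and $\langle v,q_-\rangle=0$.

*Far queries.* Return $A^*=-(I-2vv^T)$. Since $d\ge2\alpha_i$,
$$A^*(y_i-y)=x+q_-+(d-2\beta)v\ge0 .$$

*Near queries.* By (10) and $\Lambda\ge p^{-1/2}$, we have $q_J\le2b\alpha_i\le\sigma_i/2$. Let $\Delta$ be the diagonal matrix with entry one in position $J$ and $\Lambda$ elsewhere. Then
$$\Lambda^{-1}\Delta(x-q)=te_J+x'-dv,\qquad t=\frac{x_J-q_J}\Lambda\ge3\alpha_i .$$
Here $x'\ge0$ is $x+q_-$ with entry $J$ replaced by zero, and $\langle v,x'\rangle=\beta$.

If $v=0$, return $A^*=-\Delta$. Otherwise let $Q$ be the rotation with
$$Qe_J=(e_J+v)/\sqrt2,\qquad Qv=(v-e_J)/\sqrt2$$
that fixes the vectors orthogonal to $e_J$ and $v$. Return $A^*=-Q\Delta$. Then
$$\Lambda^{-1}A^*(y_i-y)=x'+\frac{t-\beta+d}{\sqrt2}\,e_J+\frac{t-d-(\sqrt2-1)\beta}{\sqrt2}\,v .$$
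This vector is nonnegative, because $t\ge3\alpha_i$, $d\le2\alpha_i$ and $\beta\le\alpha_i$.

Every operator returned has norm one and singular values in $\{\Lambda,1\}$. □

**Theorem 9.1** *There is an absolute constant $c>0$ with the following property. Let $1\le p\le m$, $0<\Lambda\le1$ and $\varepsilon\le(10m)^{-3}$. For every deterministic algorithm there are a ball $\Gamma\subset[-1,1]^m$ of radius $\varepsilon$ and valid answers that reject at least*
$$c\,\big(m-p+\min\{p,\sqrt p/\Lambda\}\big)\ln(1/\varepsilon)$$
*initial queries. These answers use the cone $\mathbb R^p_+$ and injective operators of norm one with singular values at least $\Lambda$.*

PROOF. Replace $\Lambda$ by $\max\{\Lambda,p^{-1/2}\}$, so that the minimum equals $60\kappa$. The logarithms in Lemmas 9.1 and 9.2 are at least $\frac12\log_4(1/\varepsilon)$. If $\kappa<2$, use Lemma 9.1. Otherwise use the larger of the two bounds. □

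Orthants are self-scaled, so for $p=P$ this matches Corollary 8.1(a) to within $O(\sqrt{\ln2p})$. The two bounds agree up to a constant if $\Lambda\le p^{-1/2}$ or if $m-p\ge\sqrt{p\ln2p}/\Lambda$.

Finally, the gain in (3) is lost if each answer is collapsed to the sum of its inequalities.

**Theorem 9.2** *Let $p=m\ge144$, $\Lambda=1$, $K=\mathbb R^m_+$ and $\varepsilon\le(10m)^{-3}$. A deterministic algorithm that sees only the vector $A(1,\dots,1)^T$ from each answer can be forced to make at least $\lfloor m/144\rfloor\log_4\frac1{8m\varepsilon}$ rejected queries.*

PROOF. Shrink intervals as in Lemma 9.1 on the first $k=\lfloor m/144\rfloor$ coordinates, and let the other coordinates of $y^*$ be zero. Let $o$ be the center of the box of candidates before the query $\hat y$. Then $\|y^*-o\|\le\ell\sqrt k/2$.

If $\|o-\hat y\|\ge\ell\sqrt k$, let $u$ be the unit vector along $o-\hat y$. Otherwise let $u=\pm e_j$ point toward the retained quarter. Report $-\sqrt m\,u$. In both cases $w=y^*-\hat y$ satisfies
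$$\|w\|\ge\ell/4,\qquad\langle u,w\rangle\ge\frac{\|w\|}{6\sqrt k}\ge\frac{2\|w\|}{\sqrt m}.$$

Once $y^*$ is fixed, we complete the answers. Let $f=(1,\dots,1)/\sqrt m$. On the arc from $f$ to $e_1$ there is a unit vector $\alpha f+\beta e_1$, with $\alpha,\beta\in[0,1]$, whose inner product with $f$ is $\langle u,w\rangle/\|w\|$. This inner product equals $\alpha+\beta/\sqrt m$, so $\alpha\ge1/\sqrt m$.

Choose an orthogonal $Q$ with $Qu=f$ and $Qw=\|w\|(\alpha f+\beta e_1)$, and let $A^*=-Q$. This agrees with the reported vector. Every entry of $Qw$ is at least $\ell/(4m)$, so the cut contains $B(y^*,2\varepsilon)$ as long as $\ell\ge8m\varepsilon$. □

## 10. Conclusions and future work

We have replaced the bound (2) by one that is logarithmic in $1/\varepsilon$ and, at high accuracy, nearly optimal for deterministic algorithms. Up to logarithmic factors, each halving of the scale costs one call for each of the $m-p$ directions that a cut does not see, and $\min\{p,\sqrt p/\Lambda\}$ calls for all the others together. Beyond the conditioning of the operators, this needs only that no two rays of a cone form an obtuse angle.

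Three questions remain.

- A logarithmic gap separates Corollary 8.1 from Theorem 9.1.
- The lower bound is a worst case over cones. Section 2 shows that cones of small rank can be easier, and the exact complexity for a given nonpolyhedral cone is in general open.
- We do not know whether (3) can be attained with centers that are updated by a few Newton steps, as in [2].
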